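\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\KL}[2]{D_{\rm KL}(#1\,\|\,#2)}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\Q}{\mathcal Q}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sign}{sign}

\title{On the Computational Advantage of Coordinate Ascent Variational Inference over Gibbs Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variational inference is used in place of Markov chain Monte Carlo because it is believed to be cheaper. Bhattacharya, Pati and Yang showed that a small generalized correlation makes coordinate ascent variational inference (CAVI) converge exponentially fast. We ask whether a posterior with this property can be hard to sample. We fix a bounded log-likelihood on an arbitrary product space and let the product prior vary. The contraction coefficient of parallel CAVI is then exactly $\varrho^2$, where $\varrho$ is a multi-block generalized correlation. The answer depends on the order $k$ of the interactions in the likelihood. If $\varrho\le 1/k$, then for every prior the Gibbs sampler relaxes in $O(k)$ sweeps, whatever the number and nature of the blocks. For weak pairwise interactions it contracts the Kullback--Leibler divergence up to the threshold at which parallel CAVI stops converging, and beyond that threshold both tasks are NP-hard. In contrast, for every large $k$ there are likelihoods of order $k$ with $\varrho\le k^{-1/80}$ for which the Gibbs sampler is exponentially slow and sampling is NP-hard. The positive results rest on a reduction showing that the least favourable priors for the Gibbs sampler have two atoms per block.
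\end{abstract}

\section{Introduction}

Coordinate ascent variational inference (CAVI) and the Gibbs sampler are built from the same full conditionals. The first returns a product approximation to the posterior, and the second converges to the posterior itself. One accepts the approximation in the expectation of a large saving in time \cite{blei}. It is therefore natural to ask whether the posteriors on which CAVI is provably fast include any on which sampling is slow.

General convergence theory for CAVI began with Bhattacharya, Pati and Yang \cite{bpy}, who proved contraction in the symmetrized Kullback--Leibler (KL) divergence when a generalized correlation between the blocks is small. Later work covers log-concave targets \cite{al,lz} and targets satisfying transport inequalities \cite{ccp}. Under strong log-concavity, the known rates for random scan CAVI and for the Gibbs sampler coincide \cite{lz,alz,power}. The generalized correlation requires neither convexity nor a geometry on the parameter space, and to our knowledge nothing has been established about what it implies for sampling. The separations between sampling and optimization in \cite{talwar} concern the mode, not the mean-field approximation.

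In this article we answer the question for guarantees that hold uniformly over product priors. We define a generalized correlation $\varrho$ of the log-likelihood and show that $\varrho^2$ is exactly the worst contraction coefficient of parallel CAVI. Our main result has two halves. Suppose each term of the log-likelihood involves at most $k$ blocks.
\begin{itemize}
\item If $\varrho\le1/k$, the Gibbs sampler on $d$ blocks has spectral gap at least $2/(3kd)$ for every product prior (Theorem~\ref{thm:transfer}). The blocks may be discrete, continuous or infinite-dimensional.
\item If $k$ is large, the bound $\varrho\le k^{-1/80}$ allows an exponentially small gap, and sampling is NP-hard under it (Theorem~\ref{thm:sep}). Here the blocks are single bits.
\end{itemize}
Thus no fixed rate of CAVI, however fast, implies that the posterior is tractable, while a rate that is polynomially small in $k$ does. For weak pairwise interactions we find the exact threshold, and it is the same for variational inference and for sampling (Theorem~\ref{thm:pair}).

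The positive half builds on work about binary spins. Spectral conditions for the Ising model with coupling matrix $K$ were given by Eldan, Koehler and Zeitouni \cite{ekz} and by Wang \cite{wang}. Guo, Spielman and Zhang \cite{gsz} proved the gap bound $\{1-\lambda_{\max}(\tanh[K])\}/d$, where $\tanh$ acts entrywise, and they also treat antiferromagnetic multi-spin systems. Anari et al.\ \cite{ajkpv} treat non-quadratic functions of binary spins whose Hessian is below a small absolute constant, and Leake and Li \cite{ll} treat the $O(N)$ model under a row-sum condition. What we add is a reduction of arbitrary state spaces and priors to the binary case with no loss in the constant (Theorem~\ref{thm:two}), and the passage from the contraction of CAVI to a spectral condition. The negative half needs a new construction, which hides a phase transition from every product measure.

Section~\ref{sec:background} sets up the two algorithms. Section~\ref{sec:conv} contains the positive results, and Section~\ref{sec:apps} illustrates them. Section~\ref{sec:high} presents the separation. The main results are proved in Section~\ref{sec:proofs}, and Section~\ref{sec:discussion} lists what remains open. Auxiliary facts and the proof for the applications are in the appendices.

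\section{Preliminary Background}\label{sec:background}

\subsection{Notation}
Let $\X=\X_1\times\dots\times\X_d$ be a product of standard Borel spaces, and let $\Q$ be the set of product probability measures on it. A \emph{log-likelihood} is a bounded measurable function $\ell:\X\to\mathbb R$. A \emph{prior} is any $\mu\in\Q$, and its posterior is
\[
\pi_\mu(dx)\propto e^{\ell(x)}\mu(dx).
\]
Unbounded terms that involve one block only can be absorbed in the prior. We say that $\ell$ has \emph{order $k$} if it is a finite sum of bounded measurable functions, each depending on at most $k$ blocks.

We write $J(p,q)=\KL pq+\KL qp$, which is additive over the blocks of product measures. Pinsker's inequality reads $\|p-q\|_1^2\le2\KL pq$, and it gives $\|p-q\|_1^2\le J(p,q)$. We put $\osc g=\sup g-\inf g$. The Euclidean norm is $|\cdot|$ and the operator norm is $\|\cdot\|$. For $m\in[-1,1]$, let $I(m)$ be the KL divergence from the law on $\{\pm1\}$ with mean $m$ to the uniform law. Its power series gives $m^2/2\le I(m)\le m^2/2+m^4$.

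\subsection{The CAVI algorithm and the Gibbs sampler}
Mean-field inference minimizes $F(q)=\KL q{\pi_\mu}$ over $\Q$. Put $\ell_j^q(x_j)=\int\ell(x)\,q_{-j}(dx_{-j})$. Parallel CAVI is the iteration $q^{(t+1)}=T_\mu q^{(t)}$, where
\[
(T_\mu q)_j(dx_j)\propto \exp\{\ell_j^q(x_j)\}\,\mu_j(dx_j),\qquad j\in[d].
\]

Let $\pi=\pi_\mu$ and $\E_jf=\int fe^\ell d\mu_j/\int e^\ell d\mu_j$, the conditional expectation given $x_{-j}$. The random scan Gibbs sampler has kernel $P=d^{-1}\sum_j\E_j$, and a \emph{sweep} consists of $d$ steps. For $\gamma>0$ we consider the inequalities
\begin{align}
\gamma\Var_\pi f&\le\sum_{j=1}^d\E_\pi(f-\E_jf)^2, && f\in L^2(\pi),\label{eq:V}\\
\gamma\Ent_\pi f&\le\sum_{j=1}^d\E_\pi\big[f\log(f/\E_jf)\big], && f\ge0,\ f\log f\in L^1(\pi),\label{eq:E}
\end{align}
where $\Ent_\pi f=\E_\pi[f\log(f/\E_\pi f)]$. Inequality \eqref{eq:V} says that $P$ has spectral gap at least $\gamma/d$. By convexity of the entropy, \eqref{eq:E} implies $\KL{\nu P}\pi\le(1-\gamma/d)\KL\nu\pi$ for every initial law $\nu$.

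\subsection{Two-point restrictions}
A \emph{two-point prior} is a prior each of whose factors is supported on at most two points. Given $x,x'\in\X$ and $\xi\in\{\pm1\}^d$, let $x^\xi$ have $j$th block $x_j$ if $\xi_j=1$ and $x_j'$ otherwise. Let $H=H_{x,x'}$ be the multi-affine polynomial with $H(\xi)=\ell(x^\xi)$. If $\ell$ has order $k$, then $H$ has degree at most $k$. Define
\[
K(x,x')=\nabla^2H_{x,x'}(1,\dots,1).
\]
This matrix is symmetric with zero diagonal. With the other blocks held at $x$,
\[
K_{ij}(x,x')=\tfrac14\big\{\ell(x_i,x_j)-\ell(x_i',x_j)-\ell(x_i,x_j')+\ell(x_i',x_j')\big\},\qquad i\ne j .
\]
Thus $4K_{ij}$ is the interaction term of \cite{bpy} evaluated at point masses. It is also the log odds ratio of a conditional $2\times2$ table, and $\tanh K_{ij}$ is Yule's coefficient of colligation of that table. At the other vertices,
\begin{equation}\label{eq:conj}
\nabla^2H_{x,x'}(\xi)=\diag(\xi)\,K(x^\xi,x^{-\xi})\diag(\xi).
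\end{equation}
We shall use the three constants
\[
\beta=\sup_{x,x'}\|K(x,x')\|,\qquad
\varepsilon=\sup_{x,x'}\max_{i,j}|K_{ij}(x,x')|,\qquad
\lambda=\sup_{x,x'}\lambda_{\max}\big(\tanh[K(x,x')]\big).
\]
The rows of $K$ have Euclidean norm at most $\beta$, and $|y-\tanh y|\le|y|^3/3$. Hence the absolute row sums of $K-\tanh[K]$ are at most $\varepsilon\beta^2/3$, and
\begin{equation}\label{eq:barbeta}
\lambda\le\bar\beta:=\beta+\varepsilon\beta^2/3 .
\end{equation}

\section{Convergence analysis: interactions of low order}\label{sec:conv}

\subsection{The uniform generalized correlation}
Define
\begin{equation}\label{eq:rho}
\varrho=\varrho(\ell)=\sup\frac{\big|\sum_{j}\int\ell\;d(p_j-p_j')\otimes(q_{-j}-q_{-j}')\big|}{\sqrt{J(p,p')}\,\sqrt{J(q,q')}},
\end{equation}
where $p,p',q,q'$ range over $\Q$. In such suprema, the divergences in the denominator are taken to be positive and finite. This is the generalized correlation of \cite{bpy} with two changes. The reference measures are free, because the prior is free, and the blocks are summed before the absolute value is taken. Choosing $p'=q'=q^\star$, the mean-field optimum, and letting $p$ differ from it in one block shows that ${\rm GCorr}_d(\pi_\mu)\le2\varrho$ in the notation of \cite{bpy}.

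\begin{theorem}[Exact contraction coefficient]\label{thm:cavi}
For every log-likelihood,
\[
\varrho^2=\sup_{\mu\in\Q}\ \sup_{q,q'\in\Q}\frac{J(T_\mu q,T_\mu q')}{J(q,q')}.
\]
If $\varrho<1$, then for every prior $T_\mu$ has a unique fixed point $q^\star$, parallel CAVI converges to it from every initialization, and $J(q^{(t+1)},q^\star)\le\varrho^2J(q^{(t)},q^\star)$.
\end{theorem}

That $\varrho^2$ is an upper bound follows the argument of \cite{bpy}. The equality shows that a hypothesis on $\varrho$ is precisely a hypothesis on the behaviour of CAVI. The next lemma relates $\varrho$ to the two-point restrictions. Write $D_m=\diag(1-m_1^2,\dots,1-m_d^2)$.

\begin{lemma}\label{lem:hess}
For all $x,x'\in\X$,
\[
\sup_{m\in[-1,1]^d}\big\|\nabla^2H_{x,x'}(m)\,D_m^{1/2}\big\|\le\varrho .
\]
Equality holds if $\X=\{\pm1\}^d$ and $x=-x'=(1,\dots,1)$.
\end{lemma}

\subsection{Least favourable priors for the Gibbs sampler}

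\begin{theorem}[Two atoms suffice]\label{thm:two}
Fix $\ell$ and $\gamma>0$. If \eqref{eq:V} holds for every two-point prior, then it holds for every prior. The same is true of \eqref{eq:E}.
\end{theorem}

Consequently, any bound of the form \eqref{eq:V} or \eqref{eq:E} for binary spins that is uniform in the external field extends to general blocks with the same constant. The proof is an extreme point argument, in the spirit of the reduction of strong data processing constants to binary inputs \cite{op}. Its first consequence is the following criterion.

\begin{theorem}[A signed criterion on arbitrary product spaces]\label{thm:gap}
If $\lambda<1$, then \eqref{eq:V} holds for every prior with $\gamma=1-\lambda$.
\end{theorem}

For the Ising model this is the bound of \cite{gsz}. Theorem~\ref{thm:gap} puts no restriction on the order of $\ell$, on the spaces $\X_j$, or on the shape of the factors of the prior.

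\subsection{From CAVI to the Gibbs sampler}
The criterion involves the Hessian at the vertices of the cube. This is where the weight $D_m$ in Lemma~\ref{lem:hess} vanishes. For interactions of bounded order one can extrapolate from the interior to the vertices, which gives the first half of the main result.

\begin{theorem}[Fast CAVI implies fast Gibbs sampling]\label{thm:transfer}
Suppose $\ell$ has order $k\ge2$ and $\varrho\le1/k$. Then \eqref{eq:V} holds for every prior with
\[
\gamma=1-(k-1)\varrho-\tfrac13(k-1)^2\varrho^3\ \ge\ \frac2{3k}.
\]
\end{theorem}

\begin{remark}
The theorem gives mixing in polynomially many steps. Move the additive part of $\ell$, anchored at any point of $\X$, into the prior. What remains is a sum of $\binom d2$ mixed differences, so $|\ell|\le2\varepsilon d^2$. The modified prior then has density at most $e^{4\varepsilon d^2}$ with respect to the posterior, and $O(kd^3)$ steps from it suffice for any fixed accuracy in total variation.
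\end{remark}

\subsection{Pairwise interactions}
For $k=2$ the threshold can be located, and the Gibbs sampler can be controlled in KL divergence.

\begin{theorem}[A common threshold]\label{thm:pair}
Suppose $\ell$ has order $2$.
\begin{itemize}
\item[(i)] If $\beta<1$, then for every prior and initialization parallel CAVI converges to the unique minimizer $q^\star$ of $F$, and for $t\ge1$
\[
F(q^{(t+1)})-F(q^\star)\le\{1-(1-\beta)^2\}\{F(q^{(t)})-F(q^\star)\}.
\]
If $\beta>1$, then for some prior it has no globally attracting fixed point.
\item[(ii)] If $\bar\beta<1$, then for every prior \eqref{eq:V} holds with $\gamma=1-\bar\beta$ and \eqref{eq:E} holds with $\gamma=(1-\bar\beta)^2$.
\item[(iii)] Fix $\beta_1>1$. Consider log-likelihoods of order $2$ on $\{\pm1\}^d$ with $\beta\le\beta_1$ and $\varepsilon\le d^{-1/2}$, under the uniform prior. Unless ${\rm NP}={\rm RP}$, no randomized polynomial-time algorithm samples all these posteriors within total variation distance $1/4$, and none finds $q\in\Q$ with $F(q)\le\min F+1$.
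\end{itemize}
\end{theorem}

In statements about complexity, $\ell$ is given as a list of monomials with rational coefficients. The sampling half of (iii) is essentially known \cite{gkk}. When no single pair interacts strongly, $\varepsilon$ is small and $\bar\beta$ is close to $\beta$. The Gibbs sampler then contracts the KL divergence at a dimension-free rate per sweep in essentially the whole range where parallel CAVI converges for every prior.

\section{Applications}\label{sec:apps}

\noindent{\bf Two blocks.} For $d=2$ we have $\beta=\varepsilon$ and $\lambda=\tanh\beta<1$. The optimal constant in \eqref{eq:V} is one minus the maximal correlation of the two blocks. Theorem~\ref{thm:gap} therefore bounds the maximal correlation by $\tanh\beta$, as in Hopf's inequality for positive kernels \cite{hopf}, and it can be read as a multi-block version of that inequality. For the $2\times2$ table with entries $p/2$ and $(1-p)/2$ studied in \cite{bpy}, we have $\beta=|{\rm logit}(p)|/2$. Theorem~\ref{thm:pair}(i) returns their condition $|{\rm logit}(p)|<2$, and the bound $\tanh\beta=|1-2p|$ is attained.
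\\[1ex]
{\bf Bilinear interactions.} Let $\phi_j$ map $\X_j$ measurably into the unit ball of a separable Hilbert space, and let $W$ be a symmetric matrix with zero diagonal. Up to additive terms, let
\begin{equation}\label{eq:bilinear}
\ell(x)=\sum_{i<j}W_{ij}\langle\phi_i(x_i),\phi_j(x_j)\rangle .
\end{equation}
This covers Potts models with signed couplings and synchronization over compact matrix groups.

\begin{proposition}\label{prop:bilinear}
For \eqref{eq:bilinear}, we have $\beta\le\|W\|$ and $\lambda\le\lambda_{\max}(W)+\frac13\max_i\sum_j|W_{ij}|^3$.
\end{proposition}

\noindent{\bf Linear regression.} Let $y\sim N(X\theta,\sigma^2I_n)$, where the columns $X_1,\dots,X_d$ have unit norm. Give the coefficients arbitrary independent priors on $[-1,1]$, for example spike-and-slab or multimodal ones. This is \eqref{eq:bilinear} with $W=(I_d-X^\top X)/\sigma^2$. For every response and every such prior, \eqref{eq:V} holds with
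\[
\gamma=1-\frac{1-\lambda_{\min}(X^\top X)}{\sigma^2}-\frac1{3\sigma^6}\max_i\sum_{j\ne i}|X_i^\top X_j|^3
\]
whenever this number is positive. For independent uniform columns the last term is $O(d(\log d/n)^{3/2})$ with high probability. Thus any fixed $\sigma>1$ gives a dimension-free bound as long as $d=o((n/\log n)^{3/2})$.

\section{Interactions of high order}\label{sec:high}

The second half of the main result shows that a polynomial dependence on $k$ in Theorem~\ref{thm:transfer} is necessary, for every sampling algorithm.

\begin{theorem}[Fast CAVI with an intractable posterior]\label{thm:sep}
There is an absolute constant $k_0$ such that the following holds for each fixed $k\ge k_0$. Let $\mathcal C_k$ be the class of log-likelihoods of order $k$ on $\{\pm1\}^d$, $d\ge1$, with $\varrho\le k^{-1/80}$.
\begin{itemize}
\item[(i)] There is $c_k>0$ such that, for infinitely many $d$, some member of $\mathcal C_k$ has Gibbs spectral gap at most $e^{-c_kd}$ under the uniform prior.
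\item[(ii)] Unless ${\rm NP}={\rm RP}$, no randomized polynomial-time algorithm samples the posterior of every member of $\mathcal C_k$, under the uniform prior, within total variation distance $1/4$.
\end{itemize}
\end{theorem}

On $\mathcal C_k$, an iteration of parallel CAVI takes polynomially many arithmetic operations. By Theorem~\ref{thm:cavi} it divides the symmetrized KL divergence to the optimum by at least $k^{1/40}$. This holds for every prior, and so also after conditioning on any set of bits.

We now describe the construction. Fix a large even integer $w$, and let $n=wN$ and $d=n+N$. Write a point of the cube as $\xi=(z,x)$, where $x=(x^1,\dots,x^w)$ and $z,x^1,\dots,x^w\in\{\pm1\}^N$. For an array $G$ of signs indexed by $[N]^{w+1}$, put
\[
h_i(x)=N^{-w/2}\sum_{i_1,\dots,i_w}G_{i\,i_1\cdots i_w}x^1_{i_1}\cdots x^w_{i_w},\qquad
u=\frac{\langle z,h(x)\rangle}n,\qquad s=\frac1n\sum_{l=1}^w\sum_{i=1}^Nx_i^l .
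\]
With $a=w^{-16}$, $p=w^{35}$ and $r=w^{39}$, define
\begin{equation}\label{eq:gadget}
\ell=n\{au+\psi(u)\varphi(s)\},\qquad \psi(u)=1-(1-u^2)^p,\qquad\varphi(s)=s^2(1-s^2)^r .
\end{equation}
The order of $\ell$ is $2p(w+1)+2r+2\le3w^{39}$.

The term $n\varphi(s)$ is a supercritical Curie--Weiss interaction, cut off at small $|s|$. The factor $\psi(u)$ switches it on only when $u$ is away from zero. The weak tilt $nau$ turns the switch on under the posterior. A product measure can turn it on only by freezing nearly all the bits of $x$, and then $s$ has too little variance for CAVI to respond to the interaction.

Regard $G$ as a multilinear form, and let $\E_x$ denote the uniform average over $x$. Call $G$ \emph{regular} if
\begin{equation}\label{eq:regular}
|G(v^0,\dots,v^w)|\le w\sqrt N\prod_{l=0}^w|v^l|\ \text{ for all }v^l\in\mathbb R^N,\qquad \sum_{i=1}^N\E_xh_i(x)^4\le12N .
\end{equation}
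A uniformly random array is regular with probability at least $1/2$ (Lemma~\ref{lem:regular}).

Consider a sequence of log-likelihoods on cubes, each with $n$ distinguished bits whose average is $s$. Call it \emph{bistable} if, under the uniform prior, the posterior law of $s$ is symmetric and there are constants $s_0,c>0$ such that for all large $n$
\begin{equation}\label{eq:bistable}
\pi\big(\big||s|-s_0\big|>s_0/100\big)\le e^{-cn}.
\end{equation}

\begin{proposition}\label{prop:gadget}
There is an absolute constant $C$ such that, for all large even $w$, all $N\ge N_0(w)$ and all regular $G$, the log-likelihood \eqref{eq:gadget} has $\varrho\le C\sqrt{(\log w)/w}$. These log-likelihoods are bistable, with constants depending only on $w$.
\end{proposition}

\begin{remark}
Under the uniform prior, CAVI for \eqref{eq:gadget} converges to the uniform law. Indeed, $\ell$ is even in $x$, the term $\psi(u)\varphi(s)$ is even in $z$, and $\E_xh=0$, so the uniform law is a fixed point. CAVI thus reports $s=O(n^{-1/2})$, an event of exponentially small posterior probability, and its speed of convergence gives no warning of this.
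\end{remark}

\section{Proofs of main results}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:cavi}}
Let $\kappa$ be the supremum in the statement, and put
\begin{equation}\label{eq:omega}
\omega^2=\sup_{q,q'}\frac{\sum_j\frac14\osc^2(\ell_j^q-\ell_j^{q'})}{J(q,q')}.
\end{equation}
We show that $\sqrt\kappa\le\varrho\le\omega\le\sqrt\kappa$.

Let $p=T_\mu q$ and $p'=T_\mu q'$. The function $\log(dp_j/dp_j')$ differs from $\ell_j^q-\ell_j^{q'}$ by a constant. Hence $J(p,p')$ is finite and
\[
J(p,p')=\sum_j\int(\ell_j^q-\ell_j^{q'})\,d(p_j-p_j')\le\varrho\sqrt{J(p,p')J(q,q')},
\]
which gives $\sqrt\kappa\le\varrho$. For arbitrary $p,p'$, the $j$th integral is at most $\frac12\osc(\ell_j^q-\ell_j^{q'})\|p_j-p_j'\|_1$ in absolute value. The Pinsker and Cauchy--Schwarz inequalities give $\varrho\le\omega$.

For the last inequality, note that two laws on $\{\pm1\}$ with means $m,m'$ have
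\begin{equation}\label{eq:Jbinary}
J=(m-m')(\artanh m-\artanh m').
\end{equation}
Fix $x,x'$ and let $\theta_j(q)=\frac12\{\ell_j^q(x_j)-\ell_j^q(x_j')\}$. Given $q,q'$, put $b=\theta(q)-\theta(q')$. Choose $\mu_j$ on $\{x_j,x_j'\}$ with log odds $-\theta_j(q)-\theta_j(q')$, or as a point mass if $x_j=x_j'$, in which case $b_j=0$. The two updates have log odds $\pm b_j$, so \eqref{eq:Jbinary} gives
\begin{equation}\label{eq:step}
\sum_j2b_j\tanh(b_j/2)\le\kappa J(q,q').
\end{equation}
Apply this to consecutive terms of $q^i=\bigotimes_j\{q_j+(i/L)(q_j'-q_j)\}$, $0\le i\le L$. The logarithms telescope, so $\sum_iJ(q^i,q^{i+1})=J(q,q')/L$. Since $\ell$ is bounded, the increments $b^i=\theta(q^i)-\theta(q^{i+1})$ are $O(1/L)$ uniformly in $i$. As $L\to\infty$, \eqref{eq:step} yields
\[
|\theta(q)-\theta(q')|^2\le L\sum_i|b^i|^2\le(1+o(1))\,\kappa J(q,q').
\]
The supremum over $x,x'$ gives $\omega^2\le\kappa$.

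Suppose $\varrho<1$. Any two images of $T_\mu$ are at finite divergence $J$. Hence $J(q^{(t)},q^{(t+1)})$ decays geometrically, and the iterates converge in total variation. The map $T_\mu$ is continuous in total variation, so the limit is a fixed point. The contraction gives uniqueness and the stated rate. \qed

\subsection{Proof of Lemma \ref{lem:hess}}
Let $q_m$ be the law of $x^\xi$ when the $\xi_j$ are independent with means $m_j$. In the notation above, $\theta(q_m)=\nabla H(m)$. Since $\omega=\varrho$, equations \eqref{eq:omega} and \eqref{eq:Jbinary} give
\[
|\nabla H(m)-\nabla H(m')|^2\le\varrho^2\sum_j(m_j-m_j')(\artanh m_j-\artanh m_j')
\]
on the open cube. Take $m'=m+\eta D_m^{1/2}v$ and let $\eta\to0$. This proves the inequality, which extends to the closed cube by continuity.

Now let $\X=\{\pm1\}^d$. Every element of $\Q$ is some $q_m$, and the numerator in \eqref{eq:omega} is $|\nabla H(m)-\nabla H(m')|^2$. Write $m_j=\sin\alpha_j$ with $|\alpha_j|\le\pi/2$, and integrate along the segment from $\alpha$ to $\alpha'$. This gives
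\[
|\nabla H(m)-\nabla H(m')|\le|\alpha-\alpha'|\,\sup_{\tilde m}\|\nabla^2H(\tilde m)D_{\tilde m}^{1/2}\| .
\]
By Cauchy--Schwarz, $(\alpha_j-\alpha_j')^2=\{\int_{m_j'}^{m_j}(1-t^2)^{-1/2}dt\}^2$ is at most the expression in \eqref{eq:Jbinary}. So $|\alpha-\alpha'|^2\le J(q_m,q_{m'})$, which proves equality. \qed

\subsection{Proof of Theorem \ref{thm:two}}
We use the following fact. Suppose $A,B$ are bounded measurable functions with $\int A\,d\mu=0$ and $\int B\,d\mu>0$. Then some two-point prior satisfies the same two relations.

To see this, fix $\mu_{-1}$ and consider the map $x_1\mapsto(\int A\,d\mu_{-1},\int B\,d\mu_{-1})\in\mathbb R^2$. In finite dimension the mean of a bounded map lies in the convex hull of its range. We may therefore replace $\mu_1$ by a finitely supported law without changing either integral. Among nonnegative weights on this support, maximize $\int B\,d\mu$ subject to total mass one and $\int A\,d\mu=0$. This linear program has two equality constraints, so it has an optimal vertex with at most two nonzero weights. Repeating the step for $\mu_2,\dots,\mu_d$ proves the fact.

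Suppose \eqref{eq:V} fails for $\pi_\mu$. By density it fails for a bounded $f$ with $\E_{\pi_\mu}f=0$. Put $g_j=\E_jf$, computed under $\pi_\mu$ and held fixed from now on. Apply the fact to
\[
A=fe^\ell,\qquad B=\Big\{\gamma f^2-\sum_j(f-g_j)^2\Big\}e^\ell .
\]
We obtain a two-point prior whose posterior $\pi'$ satisfies $\E_{\pi'}f=0$ and $\gamma\Var_{\pi'}f>\sum_j\E_{\pi'}(f-g_j)^2$. Each $g_j$ depends only on $x_{-j}$. Replacing it by the conditional expectation under $\pi'$ can only decrease the right side. So \eqref{eq:V} fails for $\pi'$.

Suppose \eqref{eq:E} fails for $\pi_\mu$. By truncation and dominated convergence, it fails for some $f$ that is bounded above and away from zero, and we may take $\E_{\pi_\mu}f=1$. With $g_j$ as before, use
\[
A=(f-1)e^\ell,\qquad B=\Big\{\gamma f\log f-\sum_j\big(f\log(f/g_j)-f+g_j\big)\Big\}e^\ell .
\]
Under any posterior, the mean of $f\log(f/g)-f+g$ over positive functions $g(x_{-j})$ is minimized by the conditional expectation of $f$. The minimum is the $j$th term on the right of \eqref{eq:E}. So \eqref{eq:E} fails for a two-point prior. \qed

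\subsection{Proof of Theorem \ref{thm:gap}}
By Theorem~\ref{thm:two} it suffices to treat a two-point prior. Discard the blocks whose prior is a point mass. The posterior is then a positive law $\pi$ on a cube, and $\log\pi$ differs from $H$ by an affine function. By \eqref{eq:conj}, the matrix $Y(\xi)=\tanh[\nabla^2H(\xi)]$ has largest eigenvalue at most $\lambda$ at every vertex.

For quadratic $H$ the conclusion is now that of \cite{gsz}. We give a proof for general $H$ by a Bochner-type argument, of the kind introduced for jump processes in \cite{bcdp}. Let $\xi^i$ be $\xi$ with its $i$th sign flipped, and let $\partial_ig(\xi)=\frac12\xi_i\{g(\xi)-g(\xi^i)\}$, which does not depend on $\xi_i$. Put
\[
U_i(\xi)=\sqrt{\pi(\xi^i)/\pi(\xi)}\;\partial_ig(\xi),\qquad \mathcal Lg=\sum_i\xi_iU_i .
\]
For any $f$,
\begin{equation}\label{eq:ibp}
\E_\pi[f\,\xi_iU_i]=\sum_\xi\sqrt{\pi(\xi)\pi(\xi^i)}\;\partial_if\,\partial_ig .
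\end{equation}
Thus $\mathcal L$ is self-adjoint on $L^2(\pi)$ and its kernel consists of the constants. Every $f$ of mean zero is therefore $\mathcal Lg$ for some $g$.

Fix $i\ne j$ and all the other coordinates. On this face,
\[
\log\pi=c+b_i\xi_i+b_j\xi_j+y\,\xi_i\xi_j,\qquad Y_{ij}=\tanh y,
\]
for some constants $c,b_i,b_j,y$. Hence $\pi U_iU_j=e^{c-y\xi_i\xi_j}\partial_ig\,\partial_jg$. For $\sigma=\pm1$ we have $(\sigma+\tanh y)e^{-y\sigma}=\sigma/\cosh y$. Summing over the four points of the face,
\[
\sum\pi\,(\xi_i\xi_j+Y_{ij})U_iU_j=\frac{e^c}{\cosh y}\sum\xi_i\xi_j\,\partial_ig\,\partial_jg=\frac{4e^c}{\cosh y}(\partial_i\partial_jg)^2\ge0 .
\]
Summing over faces and pairs gives
\[
\E_\pi(\mathcal Lg)^2\ge\E_\pi\big[|U|^2-U^\top YU\big]\ge(1-\lambda)\,\E_\pi|U|^2 .
\]
Let $f=\mathcal Lg$. By \eqref{eq:ibp}, $\xi_iU_i$ is orthogonal to $\E_if$. Therefore
\[
\E_\pi f^2=\sum_i\E_\pi[(f-\E_if)\xi_iU_i]\le\Big\{\sum_i\E_\pi(f-\E_if)^2\Big\}^{1/2}\Big\{\frac{\E_\pi f^2}{1-\lambda}\Big\}^{1/2},
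\]
which is \eqref{eq:V}. \qed

\subsection{Proof of Theorem \ref{thm:transfer}}
Fix $x,x'$ and a unit vector $v$. The polynomial $R(t)=v^\top\nabla^2H(t,\dots,t)v$ has degree at most $k-2$. By Lemma~\ref{lem:hess}, $\sqrt{1-t^2}\,|R(t)|\le\varrho$ on $[-1,1]$. Schur's inequality (Appendix~\ref{sec:aux}) gives $|R(1)|\le(k-1)\varrho$, so $\beta\le(k-1)\varrho$.

Next take $m_i=m_j=0$ and all other coordinates of $m$ equal to $1$. The $(i,j)$ entry of $\nabla^2H(m)D_m^{1/2}$ is $K_{ij}(x,x')$, so $\varepsilon\le\varrho$. Now \eqref{eq:barbeta} and Theorem~\ref{thm:gap} give the stated $\gamma$. It decreases in $\varrho$, and at $\varrho=1/k$ it is at least $1/k-1/(3k)$. \qed

\subsection{Proof of Proposition \ref{prop:gadget}}
Below, $C$ denotes an absolute constant and $C_w$ a constant depending only on $w$. Let $H$ be the multi-affine extension of $\ell$. The functions $u$ and $s$ are already multi-affine.

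\medskip\noindent{\bf Step 1: elementary bounds.}
Write $m=(m^0,\dots,m^w)\in[-1,1]^d$, where $m^0$ corresponds to $z$. Applying \eqref{eq:regular} with zero, one or two layers replaced by unit vectors gives
\begin{equation}\label{eq:ubounds}
|u(m)|\le\prod_{l=0}^w\frac{|m^l|}{\sqrt N}\le1,\qquad |\nabla u(m)|^2\le\frac{w+1}N\le\frac{2w^2}n,\qquad\|\nabla^2u(m)\|\le\frac wN=\frac{w^2}n .
\end{equation}
Also $|\nabla s|^2=1/n$. Let $\tau(m)=1-n^{-1}\sum_{l\ge1}|m^l|^2$ be the average variance of the bits of $x$. The inequality of arithmetic and geometric means gives
\begin{equation}\label{eq:decay}
u(m)^2\le\{1-\tau(m)\}^w\le e^{-w\tau(m)} .
\end{equation}
Using $1-y\le e^{-y}$, we have on $[-1,1]$
\begin{equation}\label{eq:psibounds}
\begin{aligned}
&0\le\psi(u)\le\min(1,pu^2),&&|\psi'|\le C\sqrt p,&&|\psi''|\le Cp,\\
&0\le\varphi(s)\le s^2e^{-rs^2}\le1/r,&&|\varphi'|\le C/\sqrt r,&&|\varphi''|\le C .
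\end{aligned}
\end{equation}

\noindent{\bf Step 2: the Hessian at a vertex.}
Write $\ell=n\Phi(v)$, where $v=(u,s)$ and $\Phi(u,s)=au+\psi(u)\varphi(s)$. Fix a vertex $\xi$, and put $\alpha_i=-2\xi_i\partial_iv(\xi)$ and $\alpha_{ij}=4\xi_i\xi_j\partial_i\partial_jv(\xi)$. For $i\ne j$,
\[
4\xi_i\xi_j\,\partial_i\partial_jH(\xi)=n\{\Phi(v+\alpha_i+\alpha_j+\alpha_{ij})-\Phi(v+\alpha_i)-\Phi(v+\alpha_j)+\Phi(v)\}.
\]
By Taylor's formula, the right side equals $n\{\nabla\Phi(v)^\top\alpha_{ij}+\alpha_i^\top\nabla^2\Phi(v)\alpha_j\}$ up to an error of at most
\[
C_wn\big\{|\alpha_{ij}|(|\alpha_i|+|\alpha_j|+|\alpha_{ij}|)+|\alpha_i||\alpha_j|(|\alpha_i|+|\alpha_j|)\big\}.
\]
By \eqref{eq:ubounds}, $\sum_i|\alpha_i|^2\le C_w/n$, and $\sum_j|\alpha_{ij}|^2\le C_w/n^2$ for each $i$. Since $d\le2n$, the squared errors sum to at most $C_w/n$. So, up to a matrix of norm at most $C_wn^{-1/2}$, the Hessian $\nabla^2H(\xi)$ is the off-diagonal part of
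\[
n(a+\psi'\varphi)\nabla^2u+n\psi''\varphi\,\nabla u\nabla u^\top+n\psi'\varphi'(\nabla u\nabla s^\top+\nabla s\nabla u^\top)+n\psi\varphi''\,\nabla s\nabla s^\top .
\]
By \eqref{eq:ubounds} and \eqref{eq:psibounds}, the first three terms have total norm at most
\[
C\big\{w^2(a+\sqrt p/r)+w^2p/r+w\sqrt{p/r}\big\}\le C/w .
\]
Removing the diagonal of a matrix at most doubles its norm. The diagonal entries of the fourth term are at most $C/n$ in absolute value. Thus, for $N\ge N_0(w)$,
\begin{equation}\label{eq:vertex}
\big\|\nabla^2H(\xi)-\psi(u)\varphi''(s)\,n\nabla s\nabla s^\top\big\|\le C/w\qquad\text{at every vertex }\xi .
\end{equation}

\noindent{\bf Step 3: the bound on $\varrho$.}
Let $\E_m$ denote expectation under the product law with mean $m$. Then $\nabla^2H(m)=\E_m\nabla^2H(\xi)$. The vector $\nabla s$ is constant, and $\|n\nabla s\nabla s^\top D_m^{1/2}\|=\sqrt{\tau(m)}$. Hence \eqref{eq:vertex} gives
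\[
\|\nabla^2H(m)D_m^{1/2}\|\le C\sqrt{\tau(m)}\;\E_m\psi(u)+C/w .
\]
If $\tau(m)\le2(\log p)/w$, this is at most $C\sqrt{(\log w)/w}$. Otherwise we use the Efron--Stein inequality, which with \eqref{eq:ubounds} bounds the variance of $u$ by $2w^2/n$. By \eqref{eq:decay} and \eqref{eq:psibounds},
\[
\E_m\psi(u)\le p\,\{e^{-w\tau(m)}+2w^2/n\}\le 2/p
\]
for large $N$, and the same bound follows. The equality in Lemma~\ref{lem:hess} gives $\varrho\le C\sqrt{(\log w)/w}$.

\medskip\noindent{\bf Step 4: the tilt hardly affects $s$.}
Averaging $e^{nau}=e^{a\langle z,h(x)\rangle}$ over uniform $z$ gives $e^{\Lambda(x)}$, where $\Lambda(x)=\sum_i\log\cosh(ah_i(x))$. We have $\E_xh_i^2=1$ and $\log\cosh y\ge y^2/2-y^4/12$. By Jensen's inequality and \eqref{eq:regular},
\begin{equation}\label{eq:Z0}
\log\E_xe^{\Lambda}\ge N(a^2/2-a^4)\ge\tfrac25a^2N .
\end{equation}
For each of the $n+1$ possible values $t$ of $s$, let $b(t)$ be its probability under the uniform law. Put
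\[
A(t)=\log\E_x[e^\Lambda\mid s=t],\qquad V(t)=b(t)e^{A(t)} .
\]
The standard binomial bounds give $e^{-nI(t)}/(n+1)\le b(t)\le e^{-nI(t)}$. The value $0$ is possible because $n$ is even.

By \eqref{eq:regular}, $|h(x)|\le w\sqrt N$. Changing one layer at a time also gives $|h(x)-h(x')|\le w^{3/2}|x-x'|$. Since $|\log\cosh y-\log\cosh y'|\le|y^2-y'^2|/2$, it follows that
\[
|\Lambda(x)-\Lambda(x')|\le a^2w^2\sqrt n\,|x-x'| .
\]
The uniform laws on $\{s=0\}$ and $\{s=t\}$ can be coupled by flipping $n|t|/2$ randomly chosen bits of one sign. Under this coupling $|x-x'|^2=2n|t|$. Put $\sigma=t\sqrt r$ and $S=n/r=a^2N/w^6$. Since $a^2w^2r^{3/4}=w^{-3/4}$,
\[
|A(t)-A(0)|\le a^2w^2n\sqrt{2|t|}\le S\eta\sqrt{|\sigma|},\qquad\eta:=2w^{-3/4}.
\]
Consequently
\begin{align}
\log V(t)&\le A(0)+S\big(-\sigma^2/2+\eta\sqrt{|\sigma|}\big)\le A(0)+S,\label{eq:Vup}\\
\log V(t)&\ge A(0)-S\big(\sigma^2/2+1/r+\eta\big)-\log(n+1)\qquad\text{if }|\sigma|\le1.\label{eq:Vlow}
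\end{align}
The $V(t)$ sum to $\E_xe^\Lambda$, so \eqref{eq:Z0} and \eqref{eq:Vup} give $A(0)\ge\frac25a^2N-S-\log(n+1)$. Inserting this in \eqref{eq:Vlow}, we get for large $N$
\begin{equation}\label{eq:Vbig}
V(t)\ge2e^{a^2N/5}\qquad\text{if }|\sigma|\le1 .
\end{equation}

\noindent{\bf Step 5: bistability.}
Let $Z(t)$ be the uniform average of $e^\ell\,\mathbf 1\{s=t\}$, so that $\pi(s=t)\propto Z(t)$. Put $g(\sigma)=\sigma^2e^{-\sigma^2}-\sigma^2/2$. By \eqref{eq:psibounds} and \eqref{eq:Vup},
\begin{equation}\label{eq:Zup}
\log Z(t)\le A(0)+S\{g(\sigma)+\eta\sqrt{|\sigma|}\}.
\end{equation}
On the event $u\le a/(5w)$ we have $e^{nau}\le e^{a^2N/5}$. By \eqref{eq:Vbig}, this event accounts for at most half of $V(t)$ when $|\sigma|\le1$. Off this event, $\psi(u)\ge1-e^{-pa^2/(25w^2)}=1-e^{-w/25}$. Therefore
\begin{equation}\label{eq:Zlow}
Z(t)\ge\tfrac12V(t)\exp\big\{S(1-e^{-w/25})\,\sigma^2(1-\sigma^2/r)^r\big\}\qquad\text{if }|\sigma|\le1 .
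\end{equation}

As a function of $y=\sigma^2$, $g$ has derivative $(1-y)e^{-y}-1/2$. This changes sign once, at a point of $(0,1)$. So $g$ has exactly two maximizers $\pm\sigma_0$, with $0<\sigma_0<1$. Since $g$ tends to $-\infty$ quadratically, there is an absolute constant $c_0>0$ such that
\[
g(\sigma)\le g(\sigma_0)-c_0(1+\sqrt{|\sigma|})\qquad\text{whenever }\big||\sigma|-\sigma_0\big|>\sigma_0/100 .
\]
Let $s_0=\sigma_0/\sqrt r$, and let $t_0$ be a possible value of $s$ nearest to $s_0$. Take $w$ large and then $N\ge N_0(w)$. Then $\eta\le c_0$, and \eqref{eq:Vlow} and \eqref{eq:Zlow} give
\[
\log Z(t_0)\ge A(0)+S\{g(\sigma_0)-c_0/2\}.
\]
Comparing with \eqref{eq:Zup}, the probability in \eqref{eq:bistable} is at most $(n+1)e^{-c_0n/(2r)}$. Finally, $w$ is even, so $x\mapsto-x$ preserves $\ell$ and reverses $s$. The law of $s$ is therefore symmetric. \qed

\subsection{Proof of Theorem \ref{thm:sep}}
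Let $w$ be the largest even integer with $3w^{39}\le k$. For large $k$, Proposition~\ref{prop:gadget} shows that \eqref{eq:gadget} has order $k$ and $\varrho\le\frac12k^{-1/80}$.

For (i), take $f=\sign(s)$. By bistability, $\Var_\pi f\ge1/2$ for large $n$. The conditional variance of $f$ given all bits but one is at most $1$, and it vanishes unless $|s|\le2/n$. By \eqref{eq:bistable}, the right side of \eqref{eq:V} is at most $de^{-cn}$. The spectral gap is thus at most $2e^{-cn}$, and $d\le2n$.

For (ii) we encode MAX-CUT in the phases of bistable components. This is a standard device; see \cite{sly,gkk}.

\begin{lemma}\label{lem:cut}
Let $(\ell_n)$ be bistable. Given a graph on $[M]$ with edge set $E\ne\emptyset$, and $n\ge M^5$, take $M$ disjoint copies of the bits and put
\begin{equation}\label{eq:cut}
\ell=\sum_{v=1}^M\ell_n(\xi^{(v)})-\frac n{M^3}\sum_{\{v,v'\}\in E}s_vs_{v'} .
\end{equation}
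There is $c'>0$ such that, for large $M$ and under the uniform prior, the signs of $s_1,\dots,s_M$ define a cut of size at least $0.95$ times the maximum with posterior probability at least $1-e^{-c'M^2}$.
\end{lemma}

\begin{proof}
The second term of \eqref{eq:cut} has oscillation at most $n/M$. So, except with probability $Me^{-cn+n/M}$, all $|s_v|$ lie in $[0.99s_0,1.01s_0]$. Condition on such values, and give each edge the weight $|s_v||s_{v'}|$. By symmetry, a sign pattern whose cut has weight $y$ has conditional probability proportional to $\exp(2ny/M^3)$. The probability of missing the maximum weight by more than $s_0^2/100$ is at most $2^M\exp(-M^2s_0^2/50)$. Otherwise the cut has at least $(0.99^2\,{\rm OPT}-0.01)/1.01^2\ge0.95\,{\rm OPT}$ edges, where ${\rm OPT}\ge1$ is the maximum.
\end{proof}

Given a graph on $M$ vertices, take $N=M^5$, draw $G$ uniformly, and form \eqref{eq:cut} from \eqref{eq:gadget}. Since $k$ is fixed, the monomials of $\ell$ can be listed in polynomial time. Suppose $G$ is regular. The first sum in \eqref{eq:cut} has a block diagonal Hessian, and the second has a Hessian of norm at most $M^{-2}$. By Lemma~\ref{lem:hess}, $\varrho\le\frac12k^{-1/80}+M^{-2}$, so $\ell\in\mathcal C_k$ for large $M$.

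A sampler as in (ii), stopped at its polynomial time bound, would therefore yield a $0.95$-approximate maximum cut with probability at least $1/4$. Repeating it and keeping the best cut makes this probability close to one. Since $0.95>16/17$, the hardness of MAX-CUT (Appendix~\ref{sec:aux}) gives ${\rm NP}\subseteq{\rm BPP}$, and hence ${\rm NP}={\rm RP}$. \qed

\subsection{Proof of Theorem \ref{thm:pair}}
(i) Write $\ell=\sum_{i<j}\ell_{ij}$, and let $p,q\in\Q$ have finite $F$. Put $R=\KL q{T_\mu q}$ and $R'=\KL p{T_\mu q}$. Expanding $\int\ell\,dp$ around $q$ gives
\[
F(q)-F(p)=R-R'+B,\qquad B=\sum_{i<j}\int\ell_{ij}\,d(p_i-q_i)\otimes(p_j-q_j).
\]
Let $c_j=\|p_j-q_j\|_1$. Draw all the $x_j$ and $x_j'$ independently from the normalized positive and negative parts of $p_j-q_j$, or arbitrarily if $c_j=0$. Then $B=\frac12\E[c^\top K(x,x')c]$. The triangle and Pinsker inequalities give
\[
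|B|\le\beta|c|^2/2\le\beta(\sqrt R+\sqrt{R'})^2 .
\]
Suppose $\beta<1$. Maximizing over $R'$ gives $F(q)-\inf F\le R/(1-\beta)$. Taking $p=T_\mu q$ gives $F(q)-F(T_\mu q)\ge(1-\beta)R$. Together these yield the stated rate, with $\inf F$ in place of $F(q^\star)$. They also show that $R$ decays geometrically along the iterates, which therefore converge in total variation to a fixed point $q^\star$. At $q=q^\star$ we have $R=0$, so $F(p)-F(q^\star)\ge(1-\beta)\KL p{q^\star}$. Thus $q^\star$ is the unique minimizer.

Suppose $\beta>1$. Choose $x,x'$ such that $K=K(x,x')$ has a unit eigenvector $v$ with eigenvalue $\zeta$, where $|\zeta|>1$. Choose the two-point prior that cancels the linear part of $H$. In terms of means, CAVI is the map $m\mapsto\tanh(Km)$, which fixes $0$. The image of $m$ minimizes over $m'$ the symmetric function
\[
\Psi(m',m)=\sum_j\{I(m_j')+I(m_j)\}-m'^\top Km .
\]
Hence $\Psi(m^{(t+1)},m^{(t)})$ is nonincreasing. Start from $m^{(0)}=\delta v$ with $\delta$ small. Then
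\[
\Psi(m^{(1)},m^{(0)})\le\Psi(\sign(\zeta)\delta v,\delta v)=(1-|\zeta|)\delta^2+O(\delta^4)<0=\Psi(0,0).
\]
So these iterates do not converge to the fixed point $0$, and no fixed point attracts every initialization.

\medskip\noindent
(ii) The first claim follows from \eqref{eq:barbeta} and Theorem~\ref{thm:gap}. For the second, Theorem~\ref{thm:two} reduces the problem to an Ising model with coupling matrix $K=K(x,x')$ and an arbitrary field. For $t\in[0,1]$, the bound \eqref{eq:barbeta} gives $\lambda_{\max}(\tanh[tK])\le t\bar\beta$. Apply Theorem~\ref{thm:gap} to linear functions. It shows that the model with coupling $tK$ has covariance matrix of norm at most $(1-t\bar\beta)^{-1}$, in every field. The localization bound in Appendix~\ref{sec:aux}, with $A=K+\beta I_d$, now gives \eqref{eq:E} with
\[
\gamma=\exp\Big\{-2\beta\int_0^1\frac{dt}{1-t\bar\beta}\Big\}\ge(1-\bar\beta)^2 .
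\]

\noindent
(iii) Fix a rational $\beta_0\in(1,\beta_1)$, and let $\ell_n=\beta_0ns^2/2$ on $n$ bits. The function $\beta_0s^2/2-I(s)$ has exactly two maximizers $\pm s_0\ne0$, so $(\ell_n)$ is bistable by the binomial bounds. Form \eqref{eq:cut} with $n=M^5$. For large $M$ it has $\beta\le\beta_0+M^{-2}\le\beta_1$ and $\varepsilon\le\beta_0/n\le d^{-1/2}$. Hardness of sampling follows from Lemma~\ref{lem:cut} as before.

Here $\ell$ is a function $\bar\ell$ of $s=(s_1,\dots,s_M)$. By the binomial bounds, the logarithm of the normalizing constant is at most
\[
M\log(n+1)+\max_s\Big\{\bar\ell(s)-n\sum_vI(s_v)\Big\}.
\]
Let $q$ give mean $s_v$ to every bit of the $v$th copy, where $s$ is a maximizer. Then $\E_q\ell\ge\bar\ell(s)$, and so $\min F\le M\log(n+1)$. Let $\mathcal B$ be the exceptional event of Lemma~\ref{lem:cut}. By the data processing inequality, any $q$ with $F(q)\le\min F+1$ satisfies
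\[
q(\mathcal B)\le\frac{F(q)+\log2}{\log\{1/\pi(\mathcal B)\}}=O\Big(\frac{\log M}M\Big).
\]
One sample from the product law $q$ thus gives a $0.95$-approximate maximum cut with high probability. \qed

\section{Discussion}\label{sec:discussion}

We have compared CAVI with sampling under guarantees that hold for every product prior. For interactions of low order, a small generalized correlation is also a guarantee for the Gibbs sampler, which has no approximation error. For interactions of high order CAVI can be exponentially faster than the Gibbs sampler, but in our example it achieves this by missing the main feature of the posterior.

Three questions remain. First, the critical size of $\varrho$ lies between $k^{-1}$ and $k^{-1/80}$. We did not optimize the second exponent, and we do not know the true one. Second, uniformity over priors restricts us to bounded interactions, so the Gaussian and probit examples of \cite{bpy} are not covered. A version that is uniform only over a conjugate family would be useful. Third, Theorem~\ref{thm:pair} identifies a worst-case threshold, and in particular models the Gibbs sampler can remain fast beyond it. This happens for the Sherrington--Kirkpatrick model \cite{blo}, and it would be interesting to know which statistical models behave in the same way.

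\appendix
\begin{center}{\bf\Large Appendix}\end{center}

\section{Some auxiliary results}\label{sec:aux}

\noindent{\bf Schur's inequality} \cite[Section 5.1]{be}. A real polynomial $R$ of degree at most $L-1$ satisfies
\[
\max_{[-1,1]}|R|\le L\max_{t\in[-1,1]}\sqrt{1-t^2}\,|R(t)| .
\]

\noindent{\bf Hardness of MAX-CUT} \cite{hastad,cst}. For any constant $c>16/17$, it is NP-hard to find a cut of size at least $c$ times the maximum in an unweighted graph.
\\[1ex]
{\bf A localization bound.} Let $A$ be positive semidefinite, and let $\nu_{t,b}(\xi)\propto\exp(t\,\xi^\top A\xi/2+b^\top\xi)$ on $\{\pm1\}^d$. Suppose the covariance matrix of $\nu_{t,b}$ has norm at most $\alpha(t)$ for all $t\in[0,1]$ and $b\in\mathbb R^d$. Then every $\nu_{1,b}$ satisfies \eqref{eq:E} with
\[
\gamma=\exp\Big\{-\|A\|\int_0^1\alpha(t)\,dt\Big\}.
\]
This is the entropy conservation bound of Chen and Eldan \cite[Theorem 49 and its proof]{ce}, in the tensorization form used in \cite{akv}. We need it only for the entropy statement in Theorem~\ref{thm:pair}(ii).

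\begin{lemma}\label{lem:regular}
For all large $w$ and all $N$, an array of independent uniform signs satisfies \eqref{eq:regular} with probability at least $1/2$.
\end{lemma}

\begin{proof}
The unit sphere of $\mathbb R^N$ has a $1/(2w+2)$-net with at most $(4w+5)^N$ points. Replacing one argument at a time shows that the supremum of $|G|$ over unit vectors is at most twice its maximum over the net. By Hoeffding's inequality and a union bound, the first condition fails with probability at most $2(4w+5)^{N(w+1)}e^{-w^2N/8}$. This is below $1/4$ for large $w$. For fixed $x$, the variable $h_i(x)$ is a normalized sum of independent signs, so its fourth moment is at most $3$. By Markov's inequality, the second condition fails with probability at most $1/4$.
\end{proof}

\section{Proofs related to applications}

\subsection*{Proof of Proposition \ref{prop:bilinear}}
Let $\delta_j=\{\phi_j(x_j)-\phi_j(x_j')\}/2$, which has norm at most one, and let $\Gamma$ be the Gram matrix of the $\delta_j$. Then $K(x,x')$ is the entrywise product $W\circ\Gamma$. Since $W$ has trace zero, $\lambda_{\max}(W)\ge0$. The matrix $(\lambda_{\max}(W)I_d-W)\circ\Gamma$ is positive semidefinite by the Schur product theorem. Hence $\lambda_{\max}(K)\le\lambda_{\max}(W)$. The same argument for $-W$ gives $\|K\|\le\|W\|$. Finally $|K_{ij}-\tanh K_{ij}|\le|W_{ij}|^3/3$, and the norm of a symmetric matrix is at most its largest absolute row sum. \qed

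\end{document}
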